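# Offsetting Misconceptions in AI-Assisted Decision-Making under Correlated Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** An AI that chooses which tests a human sees also shapes what the human learns. Guan, Raman, and Fang showed that under correlated features the optimal AI explores before committing, and they interpret this exploration as teaching accurate coefficients. We ask whether the optimal AI removes the human's errors or arranges for them to cancel. Consider $n$ features, $k$ tests per round, effective horizon $H$, and squared coefficient errors that decay as $1/(1+m)$ after $m$ exposures. We prove a dichotomy. If the errors point into a common half-space, the optimal regret is $\Theta(\sqrt H)$. For almost every other instance it is $\tilde\Theta(H^{k/(2n)})$, and under random error signs this case is typical once $n$ exceeds $3k$. In this case every optimal policy leaves misconceptions that cancel so precisely that correcting any one of them raises the excess loss by a polynomial factor. We also determine the minimax regret when the human's beliefs are known only approximately, and exhibit a second regime in which slow learners must be retuned many times.

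## 1 Introduction

AI assistants increasingly decide what evidence people look at, and people learn from that evidence. Noti et al. [2025] model this with an AI that selects features for a human who gradually learns their coefficients. Guan et al. [2026] add correlated features. The human now imputes the features they do not see, so a wrong belief about a test causes errors even when that test is never ordered. Guan et al. prove that stationary policies can then be arbitrarily poor, and that optimal policies generically explore and then commit.

These results leave open what the human believes when exploration ends. The AI is scored only on predictions, and the errors on all unseen features reach the prediction through a single $k$-dimensional sum. The AI can make this sum small by shrinking every term. It can also stop each lesson at a moment chosen so that the terms cancel.

In this work, we determine which of these the optimal AI does under power-law learning, and how much it gains. Exposure counts are integers, so the attainable cancellation is a question in Diophantine approximation. Each unseen feature supplies another integer to tune. As a result, having more features to be wrong about *lowers* the regret exponent.

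For example, suppose a doctor overrates fever and underrates white-cell count, and infers both from a chest X-ray. An AI can order each of the two tests just often enough for the two mistakes to balance. The doctor then reads X-rays almost perfectly while still misunderstanding both tests. A colleague who corrects the doctor about fever makes the diagnoses worse.

We make four contributions:

1. We give a convex-hull criterion for cancellation and find the optimal regret exponent on both sides of it (Theorems 3.1 and 4.1).
2. We locate the threshold for cancellation under random error signs at $n=3k$ (Proposition 4.3).
3. We determine how much every optimal policy teaches, and how much of the gain survives uncertainty about the human (Theorems 5.1 and 5.2).
4. We find a different exponent for slow learners when $n=2k+1$, and show that geometric learning generically rules out cancellation (Section 6).

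## 2 Model and Problem Setup

We use the Gaussian squared-loss model of Guan et al. [2026] with their sign-preserving learning rule.

### 2.1 Model

In each round $t\ge0$, features $x\sim\mathcal N(0,\Sigma)$ are drawn, with $\Sigma\succ0$. The label is $a^\top x$ plus independent centered noise of variance $\sigma^2$. The AI shows a set $S_t\subseteq[n]$ of at most $k$ features, where $1\le k<n$. The human predicts $(\hat a^{(t)})^\top\mathbb E[x\mid x_{S_t}]$.

Let $e=a-\hat a^{(0)}$ be the initial error, and let $m_i(t)$ count the rounds before $t$ that showed feature $i$. The human learns according to
$$a_i-\hat a_i^{(t)}=e_i\sqrt{\phi(m_i(t))}.$$
Unless stated otherwise, $\phi(m)=(1+m)^{-2\beta}$ with $\beta>0$. This family appears in Appendix C of Guan et al., and $\beta=1/2$ is the usual statistical rate. We write $q_i(t)=1+m_i(t)$.

By Proposition D.1 of Guan et al., the expected squared loss is
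$$\mathcal L(S,\hat a)=\sigma^2+v(S)+\bigl|\Sigma_{SS}^{-1/2}\Sigma_{S,[n]}(a-\hat a)\bigr|^2,\qquad v(S)=\operatorname{Var}(a^\top x\mid x_S).$$
We assume that $v$ has a unique minimizer $S^\star$ among feasible sets, which holds for almost every $a$. Since $v$ is nonincreasing, $|S^\star|=k$. We call the other $d=n-k$ features *hidden* and label them $1,\dots,d$. A round *exploits* if $S_t=S^\star$ and *explores* otherwise.

The counts evolve deterministically, so a policy $\pi$ is a sequence of test sets. For discount factor $\delta$, put $H=1/(1-\delta)$ and define
$$\operatorname{Reg}(\pi)=\sum_{t\ge0}\delta^t r_t,\qquad r_t=\mathcal L(S_t,\hat a^{(t)})-\sigma^2-v(S^\star).$$
This differs from the objective of Guan et al. by a policy-independent constant. Its minimum $\operatorname{Reg}^\star$ is attained by compactness.

An exploring round has $\Delta\le r_t\le O(1)$ for a constant $\Delta>0$. An exploiting round has $r_t=|b_t|^2$, where
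$$b_t=\sum_{i=1}^n w_i\,q_i(t)^{-\beta},\qquad w_i=e_i\,\Sigma_{S^\star S^\star}^{-1/2}\Sigma_{S^\star i}\in\mathbb R^k.$$
For hidden counts $q=(q_1,\dots,q_d)$, define
$$F(q)=\sum_{j=1}^d w_jq_j^{-\beta},\qquad W=(w_1,\dots,w_d),\qquad u=\sum_{i\in S^\star}w_i.$$

**Definition 2.1.** An instance is *offsetting* if $0\in\operatorname{conv}\{w_1,\dots,w_d\}$, and *aligned* otherwise.

We fix the instance and let $H\to\infty$. Constants in $O,\lesssim,\asymp$ may depend on the instance and on $\beta$. A tilde hides logarithmic factors.

"Almost every instance" refers to Lebesgue measure on $(\Sigma,a,e)$. Given $S^\star$, $\Sigma_{S^\star S^\star}$, and nonzero errors, $W$ is an invertible linear function of the covariances between $S^\star$ and the hidden features. By Fubini's theorem, a property of almost every $W$ therefore holds for almost every instance. Also, $u=\Sigma_{S^\star S^\star}^{1/2}e_{S^\star}$ is almost everywhere nonzero.

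### 2.2 Warm Up: Cancellation with Three Features

Let $n=3$, $k=1$, $\beta=1/2$, and, for some $\xi>0$,
$$\Sigma=\begin{pmatrix}1&0&1/2\\0&1&1/2\\1/2&1/2&1\end{pmatrix},\qquad a=(0,0,1),\qquad e=(\sqrt\xi,\pm1,0).$$
Then $S^\star=\{3\}$ and $2F(q)=\sqrt{\xi/q_1}\pm\sqrt{1/q_2}$. With the minus sign, the errors cancel when $q_1/q_2$ is close to $\xi$.

**Proposition 2.2 (Three-feature example).** *With the plus sign, $\operatorname{Reg}^\star=\Theta(H^{1/2})$. With the minus sign, $\operatorname{Reg}^\star=O(1)$ if $\xi$ is rational, and $\operatorname{Reg}^\star=\Theta(H^{1/6})$ if $\xi$ is the golden ratio.*

For the golden ratio, consecutive Fibonacci numbers attain the optimal rate (proof in Appendix A.4). Nineteen exploring rounds give $q=(13,8)$ and $|2F(q)|<10^{-3}$, although both coefficient errors still exceed $0.35$ in magnitude. With the plus sign, the same accuracy takes over a million rounds.

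## 3 Aligned Errors Must Be Taught Away

When the hidden errors point into a common half-space, the AI has to shrink each of them.

**Theorem 3.1 (Aligned instances).** *For every $\beta>0$ and every aligned instance,*
$$\operatorname{Reg}^\star=\Theta\bigl(H^{1/(1+2\beta)}\bigr).$$
*Every optimal policy shows each hidden feature $\Theta(H^{1/(1+2\beta)})$ times over the infinite horizon.*

Showing each hidden feature $M$ times costs about $M$, and the remaining errors cost about $HM^{-2\beta}$. The rate balances these terms (full proof in Appendix A.3).

## 4 Offsetting Errors Change the Regret Exponent

In offsetting instances, tuning the counts is polynomially cheaper than teaching. Define
$$\gamma=\frac{1}{1+2\beta+2d/k}.$$
We call the learner *fast* if $1-2\beta\le\gamma$ and *slow* otherwise. Every $\beta\ge1/2$ is fast.

**Theorem 4.1 (Offsetting instances).** *For a fast learner and almost every offsetting instance,*
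$$\operatorname{Reg}^\star=\tilde\Theta(H^\gamma).$$
*In particular, $\operatorname{Reg}^\star=\tilde\Theta(H^{k/(2n)})$ when $\beta=1/2$.*

The rational case of Proposition 2.2 shows that "almost every" is necessary. The following policy attains the rate.

**Algorithm 1 (Tune, then commit).**

1. Find an integer vector $q\in[1,H^\gamma]^d$ minimizing $|F(q)|$.
2. Show each hidden feature $j$ alone for $q_j-1$ rounds.
3. Show $S^\star$ forever.

The search examines at most $H^{\gamma d}\le H^{k/2}$ vectors. Its analysis rests on the following estimate, where $q_{\min}$ and $q_{\max}$ are the extreme coordinates of $q$.

**Theorem 4.2 (Attainable cancellation).** *Fix $\beta>0$. For almost every $W\in\mathbb R^{k\times d}$ there is $K\ge1$ with the following properties.*

*(a) Every vector $q$ of positive integers satisfies*
$$|F(q)|\ge K^{-1}q_{\min}^{-\beta}\,q_{\max}^{-d/k}(\log 2q_{\max})^{-2/k}.$$

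*(b) If $0\in\operatorname{conv}\{w_1,\dots,w_d\}$, then for every sufficiently large $M$ some integer vector $q\in[M/K,M]^d$ satisfies*
$$|F(q)|\le KM^{-\beta-d/k}(\log M)^2.$$

About $M^d$ count vectors map into a $k$-dimensional ball of radius $M^{-\beta}$, which suggests a spacing of $M^{-\beta-d/k}$. The work lies in showing that one of them lands this close to zero at *every* large scale. We do this with a projection estimate and a count of nearly parallel integer vectors (Appendix A.2). Balancing $M$ against $HM^{-2\beta-2d/k}$ then gives $\gamma$ (Appendix A.3).

Offsetting is common when there are many features relative to the budget.

**Proposition 4.3 (Threshold at $n=3k$).** *Suppose any $k$ or fewer of the vectors $\Sigma_{S^\star j}$, $j\le d$, are linearly independent. Give the hidden errors fixed nonzero magnitudes and independent uniform signs. Then*
$$\Pr[\text{offsetting}]=\Pr[\operatorname{Bin}(n-k-1,1/2)\ge k].$$

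This follows directly from the half-space count of Wendel [1962] and Cover [1965] (Appendix A.4). The probability is $0$ for $n\le2k$ and exactly $1/2$ at $n=3k$. As $k\to\infty$ with $n/k$ fixed, it tends to $0$ if $n/k<3$ and to $1$ if $n/k>3$. For $(n,k)=(10,2)$ it is $15/16$. The main experiments of Guan et al. use $(2,1)$ and $(3,2)$, where there is only one hidden feature and this effect cannot appear.

## 5 Optimal Policies Leave the Human Undertaught

Every optimal policy relies on cancellation, and it never makes up the missing lessons later.

**Theorem 5.1 (Permanent, mutually dependent misconceptions).** *For a fast learner, almost every offsetting instance, and large $H$, every optimal policy has the following properties.*

*(i) It shows each hidden feature $\tilde\Theta(H^\gamma)$ times over the infinite horizon. Each hidden coefficient therefore ends with squared error $\tilde\Theta(H^{-2\beta\gamma})$.*

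*(ii) In at least $H/2$ rounds of $[H,2H]$, it exploits with $r_t=\tilde O(H^{\gamma-1})$. In each of these rounds, replacing any one hidden coefficient by its true value would raise $r_t$ to $\tilde\Theta(H^{-2\beta\gamma})$.*

For $\beta=1/2$, the final squared errors are about $H^{-k/(2n)}$, compared with $H^{-1/2}$ in aligned instances. The human thus knows less and predicts better. Correcting one misconception multiplies the excess loss by $\tilde\Omega(H^{1-k/n})$.

Discounting makes very late exploration almost free, so a regret bound alone does not give (i). We use the continuation value as a potential function (Lemma A.3).

Tuning requires knowledge of the human. For $\eta\in[0,1]$, let $\operatorname{Reg}^\star_\eta$ be the least worst-case regret of a single test sequence over all initial errors $e'$ with $|e_i'-e_i|\le\eta|e_i|$ for every $i$.

**Theorem 5.2 (Misspecified beliefs).** *For a fast learner and almost every offsetting instance, uniformly in $\eta\in[0,1]$,*
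$$\operatorname{Reg}^\star_\eta=\tilde\Theta\Bigl(H^\gamma+(\eta^2H)^{1/(1+2\beta)}\Bigr).$$

For $\beta=1/2$ this is $\tilde\Theta(H^{k/(2n)}+\eta\sqrt H)$. Regret falls in proportion to the AI's uncertainty until the integrality of the counts takes over (proof in Appendix A.3).

## 6 Dependence on the Learning Curve

A slow learner's errors on $S^\star$ remain significant throughout the horizon. The AI can offset these too, but they keep shrinking, so it must follow a moving target. We solve this case for $n=2k+1$, the smallest size at which offsetting instances have positive measure.

**Theorem 6.1 (Slow learners need repeated tuning).** *Let $n=2k+1$, let the learner be slow, and put*
$$\gamma'=\frac{k+1-2\beta}{3(k+1)+2\beta k},\qquad \lambda=\frac{1-2\beta-\gamma'}2.$$
*Then $\gamma<\gamma'<1-2\beta$. For almost every offsetting instance, $\operatorname{Reg}^\star=H^{\gamma'+o(1)}$, and every optimal policy leaves $S^\star$ and returns to it at least $H^{\lambda-o(1)}$ times during $[H,2H]$.*

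With Theorem 4.1, this determines the exponent for every $\beta>0$ when $n=2k+1$. For three features and one test, it is $(1-\beta)/(3+\beta)$ below $\beta=\sqrt2-1$ and $1/(5+2\beta)$ above. The proof bounds how cheaply the AI can move from one well-balanced count vector to the next (Appendix A.5).

Cancellation does not require an exact power law, but it generically fails under geometric learning.

**Proposition 6.2 (Other learning curves).**

*(a) Suppose $\phi(m)\to0$ and $\sqrt{\phi(m)}-\sqrt{\phi(m+1)}\asymp(1+m)^{-3/2}$. For almost every offsetting instance,*
$$\tilde\Omega(H^{k/(2n)})\le\operatorname{Reg}^\star\le\tilde O(H^{k/(2n-2)}).$$

*(b) Suppose $\phi(m)=\alpha^{-2m}$ with $\alpha>1$. For almost every instance, uniformly over counts,*
$$\Bigl|\sum_{j\le d}w_j\alpha^{-m_j}\Bigr|\gtrsim\max_{j\le d}\alpha^{-m_j}.$$

Under a power law, one more exposure changes an error by a vanishing fraction, which permits fine adjustment. Under geometric learning the fraction is constant (proof in Appendix A.6).

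## 7 Related Works

**Human-AI Collaboration.** The closest work is Guan et al. [2026], whose model and loss identity we use. They prove eventual stationarity, hardness, and guarantees for dynamic programming. They give no rate for the optimal regret and study misspecification experimentally. In the independent-feature model of Noti et al. [2025], every hidden $w_j$ is zero, so the question of cancellation does not arise. Guo and Spiess [2026] study case-specific feature selection in a one-shot decision. Rhim and Goyal [2013] show that incorrect priors can help in sequential decisions, through the different mechanism of making actions more informative to later agents.

**Learning Curves.** Whether practice follows a power law [Newell and Rosenbloom, 1981] or an exponential law [Heathcote et al., 2000] is a long-standing empirical question. Our results show that the answer changes the kind of teaching that is optimal.

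**Diophantine Approximation.** Theorem 4.2 belongs to the study of small values of generic forms [Athreya and Margulis, 2018; Kelmer and Yu, 2020; Bandi et al., 2020; Sun et al., 2026]. Its nearest antecedent is Bourgain [2016, §5], who obtains the pigeonhole rate for almost every indefinite diagonal ternary quadratic form. That is the analogue of $k=1$, $d=3$ with squares. We need systems of inequalities with negative powers, so we give a full proof. The method is not new: it combines a second-moment argument of Bourgain's type with the Fourier approach to projections of Kaufman [1968].

## 8 Discussion

**Relaxing Assumptions.** Gaussianity enters only through the loss identity, which holds whenever the imputation maps are linear. Theorem 5.2 relaxes exact knowledge of the initial beliefs, and Proposition 6.2(a) relaxes the exact form of the learning curve.

**Limitations.** The results are asymptotic, and their instance-dependent constants may be large. Learning is deterministic in this model, and noise would limit the attainable cancellation. For slow learners with $n>2k+1$ we do not determine the exponent. There our proof gives $\operatorname{Reg}^\star=\tilde O(H^{1-2\beta})$ for almost every offsetting instance, which is still polynomially below the aligned rate.

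**Performance and Understanding.** The AI here shares the human's objective and shows only truthful data, yet it cultivates beliefs that work only in combination. Decision accuracy can therefore greatly overstate what a person has learned. A designer who values understanding should put it in the objective.

## A Proofs

Throughout, $H$ is sufficiently large, and $\|y\|$ is the sup-norm distance from $y\in\mathbb R^k$ to $\mathbb Z^k$. Put
$$\Lambda=\sum_{1\le l\le H}l^{-2\beta}.$$
Then $H^{1-2\beta}\lesssim\Lambda\lesssim H^{1/(1+2\beta)}$, and $\Lambda\lesssim H^\gamma$ for a fast learner.

### A.1 From Policies to Count Vectors

**Lemma A.1 (Cost of committing).** *For any positive integer vector $q$, steps 2 and 3 of Algorithm 1 have regret $\lesssim q_{\max}+H|F(q)|^2+|u|^2\Lambda$.*

*Proof.* Exploration costs $O(q_{\max})$. In the $l$-th exploiting round, $b_t=F(q)+ul^{-\beta}$ and $t\ge l-1$. Finally, $\sum_{l\ge1}\delta^{l-1}l^{-2\beta}\le\Lambda+H^{1-2\beta}\lesssim\Lambda$. ∎

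Taking every $q_j=\lceil H^{1/(1+2\beta)}\rceil$ shows that every instance satisfies
$$\operatorname{Reg}^\star\lesssim H^{1/(1+2\beta)}.\tag{1}$$

For $t\le2H$ we have $\delta^t\ge1/16$. Every round that shows a hidden feature explores, so
$$\operatorname{Reg}(\pi)\ge\frac{\Delta}{16}\bigl(q_{\max}(t)-1\bigr)\qquad\text{for }t\le2H.\tag{2}$$

**Lemma A.2 (Good rounds).** *There is a constant $C_0$ such that the following holds for $1\le R\le H/C_0$. A policy with regret at most $R$ explores $O(R)$ times up to round $2H$. It also has at least $H/2$ exploiting rounds $t\in[H,2H]$, called* good, *in which*
$$|b_t|\lesssim\sqrt{R/H},\qquad |F(q(t))+ut^{-\beta}|\lesssim\sqrt{R/H}.$$

*Proof.* We have $\sum_{t\le2H}r_t\le16R$. At most $16R/\Delta$ of these rounds explore, and at most $H/8$ have $r_t>128R/H$. For large $C_0$, at least $H/2$ rounds of $[H,2H]$ remain.

In each remaining round, every $i\in S^\star$ has $q_i(t)=t+O(R)$ and $q_i(t)\ge t/2$. These features contribute $ut^{-\beta}+O(RH^{-\beta-1})$ to $b_t$, and $RH^{-\beta-1}\le\sqrt{R/H}$. ∎

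**Lemma A.3 (Lifetime exploration).** *Every optimal policy explores $O(\operatorname{Reg}^\star+\Lambda)$ times over the infinite horizon.*

*Proof.* Let $V_t=\sum_{s\ge0}\delta^sr_{t+s}$. Then $V_0=\operatorname{Reg}^\star$ and
$$\delta(V_{t+1}-V_t)=V_t/H-r_t.\tag{3}$$

Suppose $t$ is the $l$-th exploiting round, so that $q_i(t)\ge l$ for $i\in S^\star$. If the policy exploited forever from $t$, then $b_{t+s}$ would differ from $b_t$ by $O(l^{-\beta}\min\{1,s/l\})$. By optimality, $V_t$ is at most the cost of this continuation. Under the probability weights $(1-\delta)\delta^s$, the second moment of $s$ is at most $2H^2$. Minkowski's inequality gives
$$\sqrt{V_t/H}\le|b_t|+D_l,\qquad D_l=Cl^{-\beta}\min\{1,H/l\}.$$
Hence $V_t/H-r_t\le2D_l\sqrt{V_t/H}$. By (3) and $\delta\ge1/2$,
$$V_{t+1}-V_t\le4D_l\sqrt{V_t/H},\qquad\text{so}\qquad \sqrt{V_{t+1}}\le\sqrt{V_t}+2D_l/\sqrt H.\tag{4}$$

Let $Z=\sum_lD_l/\sqrt H$. By Cauchy–Schwarz, $\sum_{l\le H}l^{-\beta}\le\sqrt{H\Lambda}$. Also $\sum_{l>H}Hl^{-\beta-1}\lesssim H^{1-\beta}\lesssim\sqrt{H\Lambda}$. Thus $Z\lesssim\sqrt\Lambda$, and
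$$\bar V:=(\sqrt{V_0}+2Z)^2\lesssim\operatorname{Reg}^\star+\Lambda.$$
By (1), $\bar V\le H\Delta/2$.

An exploring round with $V_t\le\bar V$ has $V_{t+1}\le V_t-\Delta/2$, by (3). Induction using (4) therefore gives $V_t\le\bar V$ for all $t$. The increases of $V_t$ total at most $4Z\sqrt{\bar V}\le2\bar V$. Since $V_t\ge0$, there are at most $6\bar V/\Delta$ exploring rounds. ∎

### A.2 Attainable Cancellation

**Lemma A.4 (Projection estimate).** *Let $k,s\ge1$ and $\rho\in(0,1)$. Let $p_0=(y_0,z_0)\in\mathbb R^k\times\mathbb R^s$ satisfy $y_0=c_0+B_0z_0$, where $B_0\in\mathbb R^{k\times s}$. Then $(c_0,B_0)$ has an open neighborhood $U$ with the following property.*

*Let $\mu$ be a finitely supported probability measure on $\mathbb R^{k+s}$. Suppose that, for some $r_0\in(0,1]$ and $N\ge1$,*

- *(H1) $\mu\{p':|p'-p|\le r_0\}\gtrsim r_0^{k+s}$ whenever $|p-p_0|\le\rho$;*
- *(H2) $(\mu\times\mu)\{|p-p'|\le r\}\lesssim r^{k+s}+1/N$ for all $r>0$.*

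*Then, for $0<\tau\le\rho/4$, the set*
$$E=\{(c,B)\in U:\ |y-Bz-c|>\tau\text{ for all }(y,z)\in\operatorname{supp}\mu\}$$
*has Lebesgue measure $|E|\lesssim r_0+\tau^{-k}/N$. The constant depends on $\mu$ only through the constants in (H1) and (H2).*

*Proof.* Take $U=\{(c,B):|B-B_0|<1,\ |c+Bz_0-y_0|<\rho/4\}$. Let $\nu$ be the convolution of $\mu$ with the uniform distribution on the ball of radius $r_0$. Write $\mu_B,\nu_B$ for the images of these measures under $(y,z)\mapsto y-Bz$.

By (H1), $\nu$ has density $\gtrsim1$ within distance $\rho$ of $p_0$. If $(c,B)\in U$ and $|c'-c|\le\tau$, then $(c'+Bz,z)$ lies within $\rho$ of $p_0$ for all $z$ in a fixed small ball around $z_0$. Integrating over $z$ shows that $\nu_B$ has density $\gtrsim1$ at $c'$.

Let $\chi$ be a smooth probability density supported in the unit ball of $\mathbb R^k$, and put $\chi_\tau=\tau^{-k}\chi(\cdot/\tau)$. On $E$, we have $(\mu_B*\chi_\tau)(c)=0$ and $(\nu_B*\chi_\tau)(c)\gtrsim1$. Plancherel's theorem in $c$ gives
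$$|E|\lesssim\int_{|B-B_0|<1}\int_{\mathbb R^k}|\hat\mu(\omega,-B^\top\omega)|^2\min\{1,r_0|\omega|\}^2\,|\hat\chi(\tau\omega)|^2\,d\omega\,dB.$$
The region $|\omega|\le1$ contributes $O(r_0^2)$.

Now let $T\le|\omega|\le2T$ with $T\ge1$. Some coordinate of $\omega$ has magnitude $\gtrsim T$. Integrate first over the corresponding row of $B$, changing variables to $-B^\top\omega$. This gives
$$\int_{|B-B_0|<1}\int_{T\le|\omega|\le2T}|\hat\mu(\omega,-B^\top\omega)|^2\,d\omega\,dB\lesssim T^{-s}\int_{|\zeta|\le CT}|\hat\mu(\zeta)|^2\,d\zeta.$$
Let $h$ be the uniform density on a centered ball in $\mathbb R^{k+s}$ whose radius is a small multiple of $1/T$, so that $|\hat h|\ge1/2$ on $|\zeta|\le CT$. Plancherel and (H2) give
$$\int_{|\zeta|\le CT}|\hat\mu|^2\lesssim\int(\mu*h)^2\lesssim T^{k+s}(\mu\times\mu)\{|p-p'|\le1/T\}\lesssim1+T^{k+s}/N.$$
Summing over dyadic $T\ge1$, and using $s\ge1$,
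$$|E|\lesssim r_0^2+\sum_T\min\{1,r_0T\}^2\min\{1,(\tau T)^{-2k}\}\Bigl(T^{-s}+\frac{T^k}N\Bigr)\lesssim r_0+\frac{\tau^{-k}}N.\qquad∎$$

**Proof of Theorem 4.2(a).** Restrict $W$ to a bounded box. For fixed $q$, the set where $|F(q)|\le\tau q_{\min}^{-\beta}$ has measure $O(\tau^k)$, as one sees by integrating over a column with the smallest count. Take $\tau=q_{\max}^{-d/k}(\log2q_{\max})^{-2/k}$. The sum of these measures over $q$ is at most a constant times
$$\sum_{M\ge1}M^{-1}(\log2M)^{-2}<\infty.$$
By Borel–Cantelli, almost every $W$ has finitely many exceptional $q$. Almost every $W$ also has $F(q)\ne0$ for all $q$, so the exceptions can be absorbed into $K$. ∎

**Proof of Theorem 4.2(b).** It suffices to find, for each large power of two $M$, a suitable $q$ with all coordinates $\asymp M$. Rescaling $M$ and enlarging $K$ then gives the statement.

We may assume that any $k$ or fewer columns of $W$ are independent. A convex combination equal to zero then uses at least $k+1$ columns, so $d\ge k+1$ and the columns used span $\mathbb R^k$. Express each unused column in terms of them and add a small multiple of the resulting relation. This produces a strictly positive vector in $\ker W$.

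Put $s=d-k-1$ and write $W=(A\mid W'\mid w_d)$, where $A$ is $k\times k$. Define
$$B=-A^{-1}W',\qquad c=-A^{-1}w_d,\qquad X(q)=\bigl((q_j/q_d)^{-\beta}\bigr)_{j<d}.$$
Writing $X(q)=(y,z)\in\mathbb R^k\times\mathbb R^s$, we have
$$F(q)=q_d^{-\beta}A(y-Bz-c).\tag{5}$$
The map $W\mapsto(A,B,c)$ is a diffeomorphism on $\{\det A\ne0\}$, so we may discard null sets of $(c,B)$. The positive kernel vector gives a positive solution of $y=c+Bz$.

*Case 1: $d=k+1$.* Here $c$ is positive. Put $\xi_j=c_j^{-1/\beta}$. By Borel–Cantelli, almost every $\xi$ satisfies
$$\|h\xi\|\gtrsim h^{-1/k}(\log2h)^{-2/k}\qquad\text{for all integers }h\ge1.\tag{6}$$
Dirichlet's theorem gives $1\le h\le M$ with $\|h\xi\|\lesssim M^{-1/k}$, and (6) forces $h\gtrsim M/\log^2M$. Append $h$ to the integer vector nearest $h\xi$, and multiply by $\lceil M/h\rceil$ to obtain $q$. Its coordinates are $\asymp M$, and
$$|q_j/q_d-\xi_j|\lesssim M^{-1-1/k}\log^2M.$$
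Since $1+1/k=d/k$, equation (5) gives the claim.

*Case 2: $d\ge k+2$.* Fix $(c_0,B_0)$ with a positive solution $p_0$. Choose $\rho<1$ so that the closed ball of radius $\rho$ around $p_0$ lies in the open positive orthant. Choose $K\ge2$ so that $p_j^{-1/\beta}\in[2/K,K/4]$ throughout this ball. Let $\mu$ be the law of $X(q)$ for a uniform integer vector $q\in[M/K,KM]^d$.

To verify (H1), take $p$ in the ball. For each integer $q_d\in[M,2M]$, set $q_j=\lceil q_dp_j^{-1/\beta}\rceil$. This gives $\gtrsim M$ vectors with $|X(q)-p|\le C/M$, of total mass $\gtrsim M^{1-d}$. So (H1) holds with $r_0=C/M$.

To verify (H2), note that $|X(q)-X(q')|\le r$ implies
$$|q_jq_d'-q_j'q_d|\lesssim rM^2\qquad(j<d).$$
Fix $q_d,q_d'$ with greatest common divisor $g$. The integer $q_jq_d'-q_j'q_d$ is a multiple of $g$, so it has $O(1+rM^2/g)$ possible values. Each value determines $q_j$ modulo $q_d/g$, leaving $O(g)$ choices, and then determines $q_j'$. The number of pairs $(q,q')$ is therefore at most a constant times
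$$\sum_{g\le KM}(M/g)^2(g+rM^2)^{d-1}\lesssim M^d+M^{2d}r^{d-1},$$
where we used $d\ge3$. So (H2) holds with $N=M^d$.

Apply Lemma A.4 with $\tau=M^{-d/k}(\log M)^{2/k}$. The exceptional set has measure $O(1/M+1/\log^2M)$, which is summable over powers of two. Borel–Cantelli and (5) prove the claim for almost every $(c,B)\in U$. Countably many such neighborhoods cover all pairs that admit a positive solution. ∎

### A.3 Regret and Exposure Counts

**Proof of Theorem 3.1.** The upper bound on regret is (1). Since the instance is aligned, some vector has positive inner product with every hidden $w_j$. Hence $|F(q)|\gtrsim q_{\min}^{-\beta}$.

Apply Lemma A.2 to an optimal policy with $R=CH^{1/(1+2\beta)}$. In a good round,
$$q_{\min}^{-\beta}\lesssim\sqrt{R/H}+H^{-\beta}\lesssim H^{-\beta/(1+2\beta)}.$$
Thus every hidden feature has been shown $\gtrsim H^{1/(1+2\beta)}$ times. Inequality (2) gives the lower bound on regret, and Lemma A.3 gives the upper bound on lifetime counts. ∎

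**Proof of Theorems 4.1 and 5.1.** We use the identity $(1-\gamma)/2=\gamma(\beta+d/k)$. By Theorem 4.2(b) and Lemma A.1, Algorithm 1 has regret $\lesssim H^\gamma\log^4H+\Lambda$, for every $\beta>0$. For a fast learner this is $\tilde O(H^\gamma)$.

Apply Lemma A.2 to an optimal policy with $R=CH^\gamma\log^4H$. Fast learning means $H^{-\beta}\le H^{(\gamma-1)/2}$, so every good round has
$$q_{\max}=\tilde O(H^\gamma),\qquad |F(q)|=\tilde O\bigl(H^{-\gamma(\beta+d/k)}\bigr).$$
Theorem 4.2(a) now gives $q_{\min}^{-\beta}=\tilde O(H^{-\beta\gamma})$, that is, $q_{\min}=\tilde\Omega(H^\gamma)$. With (2), this proves Theorem 4.1. With Lemma A.3, it proves Theorem 5.1(i).

In a good round, $|b_t|=\tilde O(H^{-\beta\gamma-\gamma d/k})$. Correcting hidden coefficient $j$ replaces $b_t$ by $b_t-w_jq_j^{-\beta}$. Almost every instance has $w_j\neq0$, so the subtracted term has norm $\tilde\Theta(H^{-\beta\gamma})$ and dominates. This proves (ii). ∎

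**Proof of Theorem 5.2.** For the upper bound, let $M=\max\{H^\gamma,(\eta^2H)^{1/(1+2\beta)}\}$ and take $q$ from Theorem 4.2(b). Replacing $e$ by $e'$ changes $F(q)$ by $O(\eta M^{-\beta})$. The constants in Lemma A.1 are uniform over the allowed $e'$, so the regret is
$$\tilde O\bigl(M+HM^{-2\beta-2d/k}+H\eta^2M^{-2\beta}+\Lambda\bigr)=\tilde O(M).$$

For the lower bound, let a policy have worst-case regret $R$. Taking $e'=e$ gives $R=\tilde\Omega(H^\gamma)$. If $R>H/C_0$ we are done. Otherwise Lemma A.2 gives at least $H/2$ exploiting rounds in $[H,2H]$ with $q_1\lesssim R$.

Replace $e_1$ by $(1+\eta)e_1$ or by $(1-\eta)e_1$. In each of those rounds, the two excess losses average to
$$|b_t|^2+\eta^2|w_1|^2q_1^{-2\beta}\gtrsim\eta^2R^{-2\beta}.$$
Hence $R\gtrsim H\eta^2R^{-2\beta}$, which gives $R\gtrsim(\eta^2H)^{1/(1+2\beta)}$. ∎

### A.4 The Three-Feature Example and the Threshold

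**Proof of Proposition 2.2.** The plus sign gives an aligned instance, so Theorem 3.1 applies. With the minus sign, $u=0$ and
$$|F(q)|=\frac{|q_1-\xi q_2|}{2\sqrt{q_1q_2}\,(\sqrt{q_1}+\sqrt{\xi q_2})}.$$
For rational $\xi$, a fixed $q$ makes this zero, and Lemma A.1 gives bounded regret.

For the golden ratio,
$$|q_1-\xi q_2|\,(q_1+q_2/\xi)=|q_1^2-q_1q_2-q_2^2|\ge1,$$
with equality at consecutive Fibonacci numbers. Thus $|F(q)|\gtrsim q_{\max}^{-5/2}$ always, and Fibonacci pairs attain this order. A pair of size $\asymp H^{1/6}$ gives regret $O(H^{1/6})$. Conversely, Lemma A.2 with $R=CH^{1/6}$ gives a good round of an optimal policy with $q_{\max}^{-5/2}\lesssim H^{-5/12}$. Inequality (2) finishes the proof. ∎

**Proof of Proposition 4.3.** Take $d$ vectors in $\mathbb R^k$, any $k$ or fewer of which are independent. Exactly $2\sum_{i=0}^{k-1}\binom{d-1}{i}$ of their $2^d$ signings lie in an open half-space bounded by a hyperplane through the origin [Wendel, 1962; Cover, 1965]. The set $S^\star$ does not depend on $e$, and these signings are exactly the aligned ones. Divide by $2^d$ and take the complement. ∎

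### A.5 Slow Learners

**Proof of Theorem 6.1.** Here $d=k+1$. Put $\kappa=k/(k+1)$ and
$$\psi(g)=3g-(1-2\beta)-2\beta\kappa(1-g).$$
This function is increasing and vanishes at $\gamma'$. With $J=1-2\beta-2\beta^2\kappa$, direct calculation gives
$$\frac{1-2\beta}{\gamma}-1=\frac{2J}\kappa,\qquad\psi(\gamma)=-\frac{2\gamma(1-\kappa)J}{\kappa},\qquad\psi(1-2\beta)=2J.$$
A slow learner has $J>0$, so $\gamma<\gamma'<1-2\beta$.

Take $A,c,\xi$ as in Case 1 of Appendix A.2, and assume (6) and $u\neq0$. For $P>0$ and $f\in\mathbb R^k$ with $P^\beta|f|$ small, define
$$\Gamma(P,f)_j=P\bigl((c+P^\beta A^{-1}f)_j^{-1/\beta}-\xi_j\bigr).$$
By (5), a positive real vector $q$ with $q_d=P$ satisfies
$$F(q)=f\iff(q_1,\dots,q_k)=P\xi+\Gamma(P,f).\tag{7}$$
Differentiation gives
$$|\partial_P\Gamma|\lesssim P^\beta|f|,\qquad|\partial_f\Gamma|\lesssim P^{1+\beta}.\tag{8}$$

*Number of returns.* Fix $0<g<1-2\beta$, and consider a policy with regret at most $M=H^g$. Put
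$$\varepsilon=\sqrt{M/H},\qquad L=H^{-\beta}/\varepsilon=H^{(1-2\beta-g)/2},\qquad D=CH/L,$$
where $C$ is a large constant. Partition $[H,2H]$ into blocks of length $8D$, with the last possibly shorter. Blocks containing at most $D+1$ good rounds account for at most $H/4$ good rounds. By Lemma A.2, there are therefore $\gtrsim L$ blocks containing good rounds $t<t'$ with $D\le t'-t\le8D$.

For such a pair, $|u|(t^{-\beta}-t'^{-\beta})\asymp C\varepsilon$, with constants independent of $C$. For large $C$, Lemma A.2 gives
$$0<|F(q(t'))-F(q(t))|\lesssim\varepsilon.\tag{9}$$
The hidden counts thus change between $t$ and $t'$, so the policy leaves $S^\star$ and returns $\gtrsim L$ times.

*Lower bound.* One of these blocks contains $O(Q)$ exploring rounds, where $Q=M/L$. In that block, $h=q(t')-q(t)$ is a nonzero, nonnegative integer vector with $|h|\lesssim Q$. In particular, $Q\gtrsim1$.

Put $\theta=(M/H)^\beta$, which tends to zero. In both rounds, $q_d\lesssim M$ and $|F(q)|\lesssim H^{-\beta}$. Equations (7)–(9) give
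$$|(h_1,\dots,h_k)-h_d\xi|\lesssim\theta Q+M^{1+\beta}\varepsilon=2\theta Q.$$
The left side is $\tilde\Omega(Q^{-1/k})$. This follows from (6) if $h_d\ge1$, and from integrality if $h_d=0$. Hence $Q=\tilde\Omega(\theta^{-\kappa})$. Comparing powers of $H$, this is possible for large $H$ only if $\psi(g)\ge0$. Therefore $\operatorname{Reg}^\star\ge H^{\gamma'-o(1)}$.

*Upper bound.* We use the following form of the transference theorem [Cassels, 1957, Chapter V, Theorem VI]. Suppose $Y>1$ and $\|h\xi\|\ge\tau>0$ for all integers $0<h<Y$, and put $G=1+Y^{-1}\tau^{-k}$. Then for every $y\in\mathbb R^k$, some integer $|h|\le GY$ satisfies $\|h\xi-y\|\le G\tau$.

Apply this with (6) and $Y=Q/\log^3Q$, so that $G\lesssim\log^2Q$. After translating $y$, we find that for large $Q$ every interval of length $Q/2$ contains an integer $P$ with $\|P\xi-y\|=\tilde O(Q^{-1/k})$, uniformly in $y$.

For integers $l\ge1$, define
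$$T_l=l^{1/\lambda},\qquad M_l=T_l^{\gamma'},\qquad Q_l=M_l/l,\qquad\theta_l=(M_l/T_l)^\beta,\qquad f_l=-uT_l^{-\beta}.$$
The equation $\psi(\gamma')=0$ says that $\gamma'-\lambda=\beta\kappa(1-\gamma')>0$. It follows that
$$Q_l\to\infty,\qquad\theta_lQ_l=Q_l^{-1/k},\qquad Q_l\le M_{l+1}-M_l\lesssim Q_l.$$

For large $l$, choose an integer $P_l\in[M_l,M_l+Q_l/2]$ with $\|P_l\xi+\Gamma(M_l,f_l)\|=\tilde O(Q_l^{-1/k})$. By (8), replacing $M_l$ by $P_l$ inside $\Gamma$ changes its value by $O(\theta_lQ_l)$. Let $q^{(l)}$ be the integer vector nearest to $(P_l\xi+\Gamma(P_l,f_l),\,P_l)$. It lies within $\tilde O(\theta_lQ_l)$ of that point, so (7) gives
$$|F(q^{(l)})-f_l|=\tilde O(M_l^{-\beta-1}\theta_lQ_l)=\tilde O(T_l^{-\beta}/l).\tag{10}$$
Since $|f_{l+1}-f_l|\lesssim T_l^{-\beta}/l$, equation (8) also gives
$$q^{(l+1)}-q^{(l)}=(P_{l+1}-P_l)(\xi,1)+o(1).$$
For large $l$, every coordinate of this difference is positive and $\asymp Q_l$.

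Fix a large $l_0$. The policy first raises the hidden counts to $q^{(l_0)}$. For each $l>l_0$, it raises them to $q^{(l)}$ starting in round $\lceil T_l\rceil$. It exploits in all other rounds. These sessions fit because $M_l=o(T_l)$ and $Q_l=o(T_{l+1}-T_l)$.

Consider an exploiting round $t\in[T_l,T_{l+1})$ with $l\ge l_0$. The counts on $S^\star$ are $t+O(M_l)=T_l(1+O(1/l))$, because $\gamma'+\lambda<1$. They contribute $-f_l+O(T_l^{-\beta}/l)$ to $b_t$. By (10),
$$r_t=\tilde O(t^{-2\beta-2\lambda})=\tilde O(t^{\gamma'-1}).$$
There are $O(T^{\gamma'})$ exploring rounds up to time $T$, so $\sum_{t\le T}r_t=\tilde O(T^{\gamma'})$. Consequently,
$$\operatorname{Reg}(\pi)=(1-\delta)\sum_{T\ge0}\delta^T\sum_{t\le T}r_t=\tilde O(H^{\gamma'}).$$

Finally, the bound on returns now applies to every optimal policy, for any $g\in(\gamma',1-2\beta)$. Letting $g$ decrease to $\gamma'$ gives at least $H^{\lambda-o(1)}$ returns. ∎

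### A.6 Other Learning Curves

**Proof of Proposition 6.2(a).** Write $f=\sqrt\phi$, so that $f(m)\asymp(1+m)^{-1/2}$, and redefine $F(q)=\sum_{j\le d}w_jf(q_j-1)$. Lemma A.1 and Theorem 4.2(a) use only this order of magnitude, so they hold with $\beta=1/2$. In Lemma A.2, the features in $S^\star$ contribute $O(H^{-1/2})$, so good rounds have $|F(q)|\lesssim\sqrt{R/H}$.

Take $R=\max\{1,\operatorname{Reg}^\star\}$, which is $O(\sqrt H)$ by (1). Theorem 4.2(a) gives $R/H=\tilde\Omega(R^{-1-2d/k})$, which is the lower bound.

For the upper bound, fix $m_d=M$ and consider the points $(f(m_j)/f(M))_{j<d}$. Equation (5) holds for them with $f(M)$ in place of $q_d^{-\beta}$. Within any fixed box in the open positive orthant, they form a product grid with $m_j\asymp M$ and gaps $\asymp1/M$.

If $d=k+1$, some grid point lies within $O(1/M)$ of $c$. If $d\ge k+2$, choose the box to contain the ball around $p_0$ in its interior. The uniform measure on the grid satisfies (H1) and (H2) with $r_0=C/M$ and $N=M^{d-1}$, so the argument of Case 2 applies with $\tau=M^{-(d-1)/k}(\log M)^{2/k}$.

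In both cases we obtain counts $\asymp M$ with $|F|=\tilde O(M^{-1/2-(d-1)/k})$. Lemma A.1 with $M\asymp H^{k/(2n-2)}$ gives the claim. ∎

**Proof of Proposition 6.2(b).** Consider the vectors in $\{0,1,\alpha^{-1},\alpha^{-2},\dots\}^d$ whose largest coordinate is $1$. They form a countable compact set that excludes the origin. By countability, almost every $W$ has $Wp\ne0$ for every $p$ in this set. By compactness, $|Wp|$ is then bounded below on it by a positive constant. Apply this bound to $(\alpha^{-m_j})_{j\le d}$ divided by its largest coordinate. ∎
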